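# The Price of Contamination in High-Dimensional Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fraction $\varepsilon$ of the observations is corrupted, no individual parameter of a graphical model can be estimated to better than order $\varepsilon$. We show that this bias does not limit recovery of the graph as a whole. Consider sparse, weakly dependent exponential family graphical models in which the number of variables $m$ is much larger than the sample size $n$. For every $\varepsilon<1/2$, recovering almost all edges from adversarially corrupted data is asymptotically as hard as recovering them from $(1-2\varepsilon)n$ clean observations. For outliers that are independent of the clean data, the number is $(1-\varepsilon)n$. This holds for arbitrary classes of bounded-degree graphs and vanishing edge strengths, so sharp thresholds for clean data carry over with exact constants. The computational price appears to be higher. We give a convex relaxation of score matching that, for edges of strength $\beta$, makes $O(\varepsilon/\beta^2)$ errors using $O((\beta^{-2}+\varepsilon^2\beta^{-4})\log m)$ observations. It needs no weak dependence, irrepresentability or normalizing constants. A lower bound for low-degree polynomials matches the term $\varepsilon^2\beta^{-4}$ up to logarithms.

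## 1 Introduction

Graphical models are often fitted to data with far more variables than observations, and some of these observations may be unreliable. We ask how much information about the graph such outliers destroy, and how much of the remainder can be extracted efficiently.

For non-Gaussian models, the likelihood usually involves an intractable normalizing constant, which score matching avoids (Hyvärinen, 2005; Yu et al., 2019). Schwank et al. (2025) made score matching robust, while keeping it convex, through the geometric median of means. Their error bound has order $\sqrt\varepsilon$ times a factor that grows polynomially with $m$. Consistency thus requires a vanishing fraction of outliers, although their ROC curves show good recovery at a fixed fraction.

Some bias is unavoidable. Models within total variation distance $\varepsilon$ can be confused (Chen et al., 2018), which rules out exact recovery of weak edges (Lindgren et al., 2019). For Ising models, Prasad et al. (2020) study parameter estimation with exponential-time methods. Diakonikolas et al. (2021) obtain dimension-free Frobenius error in polynomial time under Dobrushin's condition, using about $m^2/\varepsilon^2$ observations.

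Our main result determines the cost of contamination when a vanishing proportion of edge errors is allowed: **an adversarial outlier costs exactly two clean observations, and an oblivious outlier costs exactly one.** No bias term remains, even for edges far weaker than $\varepsilon$. The factors are those of errors and erasures in coding theory. The difficulty is that a statistical estimator, unlike a decoder, works only on typical samples, and the adversary decides which observations survive. We overcome this by reducing the failure probability of an arbitrary graph estimator from $1/2$ to $O(e^{-n})$, using an arbitrarily small proportion of extra data.

The resulting estimator takes exponential time. We therefore also construct score matching estimators that run in polynomial time and have error $O((\log m/n)^{1/4})$ at almost all nodes. We give evidence that this exponent cannot be improved. It is anticipated by the known trade-off for robust sparse mean estimation (Balakrishnan et al., 2017; Brennan and Bresler, 2020; Diakonikolas et al., 2022). Those algorithms need a bound on the covariance of the data in sparse directions, whereas we allow arbitrary long-range dependence.

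Section 2 fixes the model. Section 3 gives the statistical price of contamination, Section 4 the efficient estimators, and Section 5 the computational lower bound. All proofs are in the appendix.

**Notation:** We write $\|v\|_0$ for the number of nonzero entries of $v$, and $x_{-j}$ for $x$ without its $j$th entry. The average over $i=1,\dots,n$ is $\langle\cdot\rangle$. For $f\ge0$, let $\operatorname{Ent}f=E[f\log f]-Ef\log Ef$. For graphs on $m$ nodes, $\operatorname{dist}(F,F')=|F\triangle F'|/m$. The constants $c,C>0$ may change between lines and never depend on $m$ or $n$.

## 2 Preliminaries

### 2.1 Score matching in pairwise interaction models

We consider densities on a product of intervals of the form

$$p(x|\theta)\propto\exp\Big(\sum_{j=1}^m\theta_{j0}t_{j0}(x_j)+\sum_{1\le j\le l\le m}\theta_{jl}t_{jl}(x_j,x_l)\Big).$$

Extend $\theta_{jl}$ and $t_{jl}$ symmetrically, and put $\theta_j=(\theta_{j0},\dots,\theta_{jm})$. The graph $\mathcal E$ contains the edge $\{j,l\}$ when $j\neq l$ and $\theta_{jl}\ne0$. Given weight functions $h_j(x_j)\ge0$, define

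$$\Gamma_j(x)_{kk'}=h_j\,\partial_jt_{jk}\,\partial_jt_{jk'},\qquad g_j(x)_k=-\partial_j(h_j\partial_jt_{jk}),\qquad \psi_j(x;a)=\Gamma_j(x)a-g_j(x).$$

Nodewise score matching solves $\langle\psi_j(x^{(i)};a)\rangle=0$. For a vector $v$ associated with node $j$, let $v_{\rm off}$ omit the coordinates $0$ and $j$. We assume the following for all $j$, with constants $d,B\ge1$, $\kappa>0$ and $\rho<1$.

- **(A1)** $\|\theta_j\|_0\le d$, $\|\theta_j\|_1\le B$, and $E[\psi_j(x;\theta_j)\mid x_{-j}]=0$.
- **(A2)** Each entry of $\Gamma_j(x)$ and $g_j(x)$ has fourth moment at most $B^4$.
- **(A3)** $P(v^\top\Gamma_j(x)v<\kappa\|v\|_1^2)\le\rho$ whenever $\|v_{\rm off}\|_1\le2d\|v_{\rm off}\|_\infty$.

Since $\psi_{jk}(x;\theta_j)=\partial_j(h_j\partial_jt_{jk}\,p)/p$, the identity in (A1) is the usual integration by parts. Condition (A3) is a small-ball condition in the sense of Mendelson (2015). It covers all $2d$-sparse vectors.

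**Example 2.1.** The square root graphical model on $[0,\infty)^m$ has $t_{j0}=2\sqrt{x_j}$, $t_{jj}=-x_j$ and $t_{jl}=2\sqrt{x_jx_l}$, with $\theta_{jj}>0$. Take $h_j=x_j^{3/2}$. Suppose that the norm bounds in (A1) hold and that $Ex_j^6$ is bounded. Then (A1)–(A3) hold for every $\rho>0$, with constants independent of $m$. The same is true for Gaussian models with bounded means and variances, using $h_j=1$.

### 2.2 Contamination assumptions

Let $X$ have i.i.d. rows $x^{(1)},\dots,x^{(n)}$ from $p(\cdot|\theta)$. We observe a matrix $Y$, with rows $y^{(i)}$, that differs from $X$ in at most $n_c$ rows. Under *adversarial* contamination, the changes may depend on $\theta$ and $X$. Under *oblivious* contamination, their positions and values may depend on $\theta$ but are independent of $X$.

For a class of parameters, let $R_{\rm adv}(n,n_c)$ and $R_{\rm obl}(n,n_c)$ be the minimax values of $E\operatorname{dist}(\hat{\mathcal E},\mathcal E)$ in these two settings. Estimators may be randomized. Let $R_0(N)$ be the minimax risk for $\lfloor N\rfloor$ clean rows.

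## 3 The statistical price of contamination

In this section we also assume weak dependence and exponential moments.

- **(W1)** $\operatorname{Ent}f\le B\sum_jE\operatorname{Ent}(f\mid x_{-j})$ for all $f\ge0$.
- **(W2)** $E\exp(|t_{jk}(x)|/B)\le2$ for all $j,k$.

Condition (W1) is approximate tensorization of entropy. It holds with $B=L/\lambda$ for every density on $\mathbb R^m$ with $\lambda I\preceq-\nabla^2\log p\preceq LI$ (Ascolani et al., 2024). In particular, it holds for well-conditioned Gaussians.

**Theorem 3.1.** *Fix $\varepsilon\in[0,1/2)$ and $\gamma\in(0,1)$. For each $m$, take any class of parameters that satisfy (A1)–(A3), (W1) and (W2) with constants independent of $m$, and that have $|\theta_{jl}|\ge\beta=\beta_m$ on all edges. Let $n_c=\lfloor\varepsilon n\rfloor$. If $n\beta^2\to\infty$ and $n(\log m)^2/m\to0$ as $m\to\infty$, then*

$$\tfrac12R_0(n-2n_c)\ \le\ R_{\rm adv}(n,n_c)\ \le\ 144\,d\,R_0\big((1-\gamma)(n-2n_c)\big)+o(1),$$

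$$R_0(n-n_c)\ \le\ R_{\rm obl}(n,n_c)\ \le\ 144\,d\,R_0\big((1-\gamma)(n-n_c)\big)+o(1).$$

To interpret the theorem, suppose the clean risk tends to zero above a sample size $N^*$ and not below it. Since $\gamma$ is arbitrary, the thresholds under contamination are $N^*/(1-2\varepsilon)$ and $N^*/(1-\varepsilon)$. One need not know $N^*$ or an optimal clean estimator. The class may consist of trees, lattices with unknown labels, all graphs of bounded degree, or any other family.

As an illustration, let $m$ be even. Let $\mathcal M_\beta$ consist of $N(0,I)$ and all laws $N(0,I+\beta A)$, where $A$ is the adjacency matrix of a perfect matching between the first and second halves of the variables.

**Corollary 3.2.** *Suppose $\beta\to0$, $m\beta^2/(\log m)^3\to\infty$ and $n\beta^2/\log m\to\alpha\in(0,\infty)$. Over $\mathcal M_\beta$, the risk $R_{\rm adv}(n,\lfloor\varepsilon n\rfloor)$ tends to zero if $\alpha>2/(1-2\varepsilon)$, and it stays bounded away from zero if $\alpha<2/(1-2\varepsilon)$. For $R_{\rm obl}$, the threshold is $2/(1-\varepsilon)$.*

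Here the adversary can erase any edge it chooses, but above the threshold it cannot make a positive fraction of the edges unrecoverable. A separation between the two kinds of contamination was found earlier for mean testing by Canonne et al. (2023).

The adversarial upper bound has three steps.

1. We repeatedly resample about $\sqrt{nm}$ columns of the data, guessing the local parameters needed to do so, and apply the clean estimator. This gives $e^{o(m)}$ graphs, one of which is accurate except with probability $O(e^{-n})$.
2. Score matching on a few further rows selects an accurate graph from this list.
3. The failure probability is now small enough for a union bound over all subsets of rows. Any $n-n_c$ rows contain $n-2n_c$ clean ones, which yields the factor two.

The first step is in the spirit of the blowing-up method (Ahlswede et al., 1976) and its reverse hypercontractive form (Liu et al., 2020). The third is related to resilience (Steinhardt et al., 2018).

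## 4 Robust score matching below the contamination level

We now drop (W1) and (W2), and write $\varepsilon=n_c/n$. Fix $\delta\in(0,1/2]$, let $m\ge2$, and put

$$r=\sqrt{\log(m/\delta)/n}.$$

Obtain $\tilde\Gamma_j$ and $\tilde g_j$ by clipping every entry to $[-r^{-1/2},r^{-1/2}]$. Set $\tilde\psi_j(x;a)=\tilde\Gamma_j(x)a-\tilde g_j(x)$.

Both of our estimators rest on a consequence of (A1). If $j$ and $l$ are distinct and nonadjacent, and $(k,k')\ne(l,j)$, then

$$E[\psi_{jk}(x;\theta_j)\,\psi_{lk'}(x;\theta_l)]=0.\tag{1}$$

Indeed, if $k\ne l$, the first factor does not involve $x_l$, and we may condition on $x_{-l}$. The case $k'\neq j$ is symmetric. The scores are thus uncorrelated however strongly the variables depend on each other. Outliers that bias many nodes at once must violate (1).

### 4.1 A convex program for every $\varepsilon<1/2$

Let $\mathcal A=\{a\in(r\mathbb Z)^{m+1}:\|a\|_0\le d,\ \|a\|_1\le B+1\}$. Let the index set $\mathcal I$ consist of a symbol $\star$ and all pairs $(j,a)$ with $a\in\mathcal A$. Let $\mathcal J$ consist of $\star$ and all triples $(j,a,k)$ with $0\le k\le m$. Define $L_i:\mathbb R^{\mathcal I}\to\mathbb R^{\mathcal J}$ by

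$$(L_iz)_\star=z_\star,\qquad(L_iz)_{(j,a,k)}=\tilde\psi_{jk}(y^{(i)};a)\,z_{(j,a)}.$$

**Definition 4.1.** Find symmetric matrices $M,M^{(1)},\dots,M^{(n)}$ indexed by $\mathcal I$, and $Q$ indexed by $\mathcal J$, that satisfy the following for all indices.

- **(S1)** $M$ has nonnegative entries, $M_{\star\star}=1$, and $\sum_bM_{\alpha,(l,b)}=M_{\alpha\star}$.
- **(S2)** $0\preceq M^{(i)}\preceq M$, $\ 0\le M^{(i)}_{\alpha\star}\le M_{\alpha\star}$, and $\langle M^{(i)}_{\alpha\star}\rangle=(1-\varepsilon)M_{\alpha\star}$.
- **(S3)** $Q\succeq\langle L_iM^{(i)}L_i^\top\rangle$ and $Q_{\star\star}=1$.
- **(S4)** $|Q_{(j,a,k),\star}|\le C_0rM_{(j,a),\star}$ and $|Q_{(j,a,k),(l,b,k')}|\le C_0(r+\chi)M_{(j,a),(l,b)}$.

Here $C_0=C_0(d,B)$ is the constant of Lemma D.1. The indicator $\chi$ equals one if $j=l$, or $a_lb_j\ne0$, or $(k,k')=(l,j)$. The estimator is $\hat\theta_j=\sum_aM_{(j,a),\star}\,a$.

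The matrix $M$ relaxes the choice of parameters, and $M^{(i)}$ also records whether row $i$ is kept. The matrix $Q$ stands for the score moments of the clean sample. Relaxations of this kind go back to Hopkins and Li (2018) and Kothari et al. (2018). The program is semidefinite and has size $(mn)^{O(d)}$. As usual, we disregard the numerical error of convex solvers.

**Theorem 4.2.** *Assume (A1)–(A3) with $\rho<1-2\varepsilon$. There are constants $c,C$, depending only on $d,B,\kappa$ and $1-2\varepsilon-\rho$, such that the following holds with probability at least $1-\delta$ when $r\le c$. For every adversarial contamination, the program is feasible, and every solution satisfies*

$$\sum_{j=1}^m\Big(\|\hat\theta_j-\theta_j\|_1-C\big(r+\sqrt{\varepsilon r}\big)\Big)_+^2\le C\varepsilon.\tag{2}$$

Beyond a tolerance that vanishes with $\log m/n$, the adversary therefore has one budget of order $\varepsilon$ to divide among all nodes. In Example 2.1, every $\varepsilon<1/2$ is allowed.

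Suppose that all edges have strength at least $\beta$ and that

$$n\ge C'(\beta^{-2}+\varepsilon^2\beta^{-4})\log(m/\delta),\tag{3}$$

so that the tolerance in (2) is at most $\beta/4$. For $j<l$, report the edge $\{j,l\}$ when $|\hat\theta_{jl}|>\beta/2$. A node responsible for $q\ge1$ mistakes has error at least $q\beta/2$, and contributes at least $q\beta^2/16$ to (2). Hence there are at most $16C\varepsilon/\beta^2$ mistakes.

For fixed $\varepsilon>0$, this order is unavoidable. By Pinsker's inequality, a Gaussian model with $\lfloor\varepsilon^2/(2\beta^2)\rfloor$ disjoint pairs of correlation $\beta$ lies within total variation distance $\varepsilon/2$ of $N(0,I)$.

### 4.2 A faster estimator that adapts to $\varepsilon$

For small $\varepsilon$, the exponent of the running time can be made independent of $d$. We use the filtering scheme of Diakonikolas et al. (2019).

Let $\mathcal K$ be the set of matrices $P\succeq0$, indexed by pairs $(j,k)$, for which some $m\times m$ matrix $U\succeq0$ satisfies

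$$\sum_{k,k'}|P_{(j,k),(l,k')}|\le U_{jl}\ \text{ for all }j,l,\qquad\operatorname{tr}U+r\sum_{j,l}U_{jl}\le1.$$

Start from weights $w_i=1$ and repeat the following steps.

1. If $\langle w_i\phi(y^{(i)})^2\rangle>4B^2$ for an entry $\phi$ of some $\tilde\Gamma_j$, set $\tau_i=\phi(y^{(i)})^2$ and go to step 4.
2. Put $\hat\Gamma_j=\langle w_i\tilde\Gamma_j(y^{(i)})\rangle$ and $\hat g_j=\langle w_i\tilde g_j(y^{(i)})\rangle$. For each feasible $\lambda\in\{r,2r,4r,\dots\}$ up to $2(B+1)r^{-1/2}$, minimize $\|a_{\rm off}\|_1$ subject to $\|\hat\Gamma_ja-\hat g_j\|_\infty\le\lambda$, as in Candès and Tao (2007). Keep the $d$ entries of largest magnitude. Let $\hat\theta_j$ be the resulting candidate with the smallest residual $\|\hat\Gamma_ja-\hat g_j\|_\infty$.
3. Let $s_i$ stack the vectors $\tilde\psi_j(y^{(i)};\hat\theta_j)$, and compute $V=\max_{P\in\mathcal K}\langle w_is_i^\top Ps_i\rangle$. If $V\le C_1$, return $\hat\theta$. Otherwise set $\tau_i=s_i^\top Ps_i$ for a maximizer $P$.
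4. Multiply each positive $w_i$ by $1-\tau_i/\max\{\tau_{i'}:w_{i'}>0\}$.

**Theorem 4.3.** *Assume (A1)–(A3). There are constants $c,C,C_1$, depending only on $d,B,\kappa,\rho$, such that the following holds with probability at least $1-\delta$ when $r,\varepsilon\le c$. For every adversarial contamination, the procedure stops after at most $n$ weight updates, and its output satisfies (2).*

The procedure does not use $\varepsilon$, and it attains the rate $r$ on clean data. In contrast, the number of blocks in the median of means must be matched to the amount of contamination.

## 5 A computational barrier

Corollary 3.2 needs about $\beta^{-2}$ rows, whereas (3) needs about $\beta^{-4}$. We examine this gap on the same class $\mathcal M_\beta$.

Under $P_0$, let the rows be i.i.d. $N(0,I)$. Under $P_1$, draw the matching $A$ uniformly, and then draw row $i$ from $N(0,I+b_iA)$. The $b_i$ are independent and equal $\beta$ with probability $1-\varepsilon/2$, and $-\beta(2-\varepsilon)/\varepsilon$ otherwise.

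For fixed $\varepsilon>0$ and large $n$, the law $P_1$ is with high probability an oblivious contamination of a member of $\mathcal M_\beta$. Any estimator with vanishing risk thus distinguishes $P_0$ from $P_1$ by its number of edges.

**Theorem 5.1.** *Let $D\ge1$ and $8D\beta^2\le\varepsilon^2$. Every polynomial $f$ of degree at most $2D$ in the entries of $Y$ satisfies*

$$(E_1f-E_0f)^2\le\big(\exp(8nD^2\beta^4/\varepsilon^2)-1\big)\operatorname{Var}_0f.$$

For polylogarithmic $D$, such polynomials fail until $n$ reaches $\varepsilon^2\beta^{-4}$, up to logarithms. This is standard evidence of computational hardness (Kunisky et al., 2019), though not a lower bound against all algorithms. On clean data, thresholding sample covariances is optimal for $\mathcal M_\beta$, so the gap is caused by the outliers.

## 6 Conclusion and future work

For almost complete recovery of weakly dependent graphical models, contamination reduces the effective sample size by an exact factor and has no other statistical effect. Score matching recovers edges far below the contamination level in polynomial time, at a sample size that low-degree polynomials cannot substantially improve.

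We do not know the exact statistical price without weak dependence. Some rows may then be much more informative than others, and the adversary could target them. It is also open whether every $\varepsilon<1/2$ can be handled in time whose exponent does not depend on $d$.

# Appendix

## A Regularity conditions in Example 2.1

In the square root model, put $z_k=\sqrt{x_k}$. Then

$$v^\top\Gamma_jv=z_j\ell(z)^2,\qquad\ell(z)=v_0-v_jz_j+\sum_{k\ne0,j}v_kz_k.$$

The entries of $\Gamma_j$ and $g_j$ are monomials of degree at most three in $z$, which gives (A2). The function $h_j\partial_jt_{jk}\,p$ vanishes as $x_j\to0$ and as $x_j\to\infty$, which gives (A1).

Given the other variables, $z_k$ has density proportional to $z\exp(-\theta_{kk}z^2+2uz)$, where $u=\theta_{k0}+\sum_{l\ne0,k}\theta_{kl}z_l$. By Markov's inequality, $|u|\le K$ with probability $1-O(1/K)$. On this event the mode is at least $1/(2B+2K)$. To the right of the mode, the second derivative of the log-density is therefore at least $-(2B+2K)^2-2B$. Integrating over a unit interval shows that the density is bounded by a constant depending only on $B$ and $K$.

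Now let $v$ be as in (A3) with $\|v\|_1=1$, and fix a small $\zeta>0$. There are two cases.

- If $|v_k|\le\zeta$ for all $k\ge1$, then $\sum_{k\ge1}|v_k|\le(2d+1)\zeta$. Hence $|\ell|\ge1/2$ with probability $1-O(\zeta)$.
- Otherwise $\ell$ has slope exceeding $\zeta$ in some $z_k$. Hence $P(|\ell|\le t)\le O(1/K)+C(K)t/\zeta$.

Likewise, $P(z_j\le t)\le O(1/K)+C(K)t$. Choosing $\zeta$ and $K$ first, and then $t$, gives (A3) for any $\rho>0$.

For Gaussian models, $v^\top\Gamma_jv=(v_0-\sum_{k\ge1}v_kx_k)^2$, and the conditional densities are at most $\sqrt B$. The same argument applies. ∎

## B Proof of Theorem 3.1

Throughout, $m$ is large and all bounds are uniform over the class. Since $\beta\le B$ unless all graphs are empty, we may assume $n\to\infty$.

### B.1 Lower bounds

An oblivious adversary can overwrite the last $n_c$ rows with a constant, so $R_{\rm obl}\ge R_0(n-n_c)$.

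For the adversarial bound, fix a finitely supported prior. Draw $\theta$ from it, and draw a sample $Z$ of $n-2n_c$ rows from $p(\cdot|\theta)$. Draw $\theta'$ from the posterior given $Z$, conditionally independently of $\theta$. Then $(\theta',Z)$ has the same law as $(\theta,Z)$. Finally, draw $n_c$ fresh rows $W$ from $p(\cdot|\theta)$ and $n_c$ fresh rows $W'$ from $p(\cdot|\theta')$.

Given $\theta$, the rows of $(Z,W)$ are i.i.d. from $p(\cdot|\theta)$. Given $\theta'$, the rows of $(Z,W')$ are i.i.d. from $p(\cdot|\theta')$. So $Y=(Z,W,W')$ is an admissible contaminated sample for both parameters. The triangle inequality gives

$$E\operatorname{dist}(\mathcal E(\theta),\mathcal E(\theta'))\le2R_{\rm adv}(n,n_c).$$

Since $\mathcal E(\theta')$ is an estimator based on $Z$, the left side bounds the clean Bayes risk. For a dominated family, finitely many actions and bounded loss, the minimax risk is the supremum of the Bayes risks over finitely supported priors (Le Cam, 1986, Ch. 2). This proves the bound.

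### B.2 Two consequences of weak dependence

Let $X$ have $N$ clean rows, and let $E_j$ denote conditional expectation given all columns except the $j$th. The semigroup $H_t=\exp(t\sum_j(E_j-I))$ resamples each column from its conditional law at rate one.

**Lemma B.1.** *Assume (W1).*

*(a) If changing one column changes $F(X)$ by at most $b$, then $P(F-EF\ge y)\le\exp(-2y^2/(Bmb^2))$ for $y\geq0$.*

*(b) If $0\le f\le1$, $0<s\le1/2$ and $t=B\log\frac{1+s}{1-s}$, then $E(H_tf)^{-s}\le1/Ef$.*

The tensorization step below appears in Caputo and Parisi (2021), and (b) is the reverse hypercontractivity of Mossel et al. (2013). We include the short proofs.

*Proof.* We first show that

$$\operatorname{Ent}f\le B\sum_jE\operatorname{Ent}_jf,\tag{4}$$

where $\operatorname{Ent}_j$ is entropy under $E_j$. Normalize $Ef=1$, and let $\mu$ be the law with density $f$ relative to that of $X$. The chain rule over rows and (W1) give

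$$\operatorname{Ent}f\le B\sum_j\sum_iE_\mu\operatorname{KL}\Big(\mu\big(x^{(i)}_j\mid x^{(i)}_{-j},x^{(1)},\dots,x^{(i-1)}\big)\,\Big\|\,p\big(\cdot\mid x^{(i)}_{-j}\big)\Big).$$

By convexity, conditioning also on $x^{(i')}_{-j}$ for all $i'>i$ can only increase each term. The sum over $i$ is then the chain rule for $E\operatorname{Ent}_jf$. This proves (4).

For (a), Hoeffding's lemma in entropy form gives $\operatorname{Ent}_je^{\lambda F}\le(\lambda^2b^2/8)E_je^{\lambda F}$. Insert this in (4) and apply Herbst's argument (Boucheron et al., 2013, Sect. 6.1).

For (b), let $\mathcal D(f,g)=\sum_jE\operatorname{Cov}_j(f,g)$. Jensen's inequality and (4) give $\operatorname{Ent}g\le B\mathcal D(g,\log g)$. For $0<|q|<1$ and $a,b>0$,

$$-(a^{q-1}-b^{q-1})(a-b)\ge\frac{1-q}{q^2}(a^q-b^q)(\log a^q-\log b^q).$$

Indeed, with $a/b=e^{2y}$ and $y\ge0$, this reads $\sinh((1-q)y)\sinh y\ge(1-q)y\cdot\sinh(qy)/q$, which holds factor by factor. Writing covariances through two independent copies, we obtain

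$$-\mathcal D(g^{q-1},g)\ge\frac{1-q}{Bq^2}\operatorname{Ent}g^q.$$

By monotone convergence, we may assume that $f$ is bounded away from zero. Put $g=H_uf$ and $q=1-(1-s)e^{u/B}$, so that $q'=-(1-q)/B$. For $q\neq0$,

$$\frac{d}{du}\log\|g\|_q=\frac{q'q^{-2}\operatorname{Ent}g^q-\mathcal D(g^{q-1},g)}{Eg^q}\ge0.$$

The function $\|g\|_q=(Eg^q)^{1/q}$ extends continuously through $q=0$. Hence $\|H_tf\|_{-s}\ge\|f\|_s$, which gives $E(H_tf)^{-s}\le1/Ef^s\le1/Ef$. ∎

### B.3 Building a list and selecting from it

**Lemma B.2.** *Let $\hat F$ be a graph estimator based on $N\le n$ clean rows. From these rows, and without knowing $\theta$, one can generate a list of $\exp(O(\sqrt{nm}\log m))$ outputs of $\hat F$ with the following property. For any set $\mathcal F$ of graphs with $P_\theta(\hat F\in\mathcal F)\ge1/2$, the list meets $\mathcal F$ with probability at least $1-5e^{-n}$.*

*Proof.* Put $f(X)=P(\hat F\in\mathcal F\mid X)$, $s=\sqrt{n/m}$ and $L=\sqrt{nm}$. The time $t$ in Lemma B.1(b) is at most $3Bs$. By Markov's inequality,

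$$P(H_tf(X)<e^{-L})\le2e^{-sL}=2e^{-n}.\tag{5}$$

The number $\nu$ of column updates up to time $t$ is Poisson with mean at most $3BL$. For $\bar\nu=\lceil10BL\rceil$, we have $P(\nu>\bar\nu)\le e^{-\bar\nu}Ee^\nu\le e^{-L}/2$.

*Rounding the parameters.* Round the entries of $\theta_j$ toward zero to multiples of $m^{-3}$. The result $\bar\theta_j$ lies in a known set $\mathcal A_0$ of at most $m^C$ sparse vectors. Let $\bar H$ be the dynamics that updates column $j$ using $\bar\theta_j$ instead of $\theta_j$.

The likelihood ratio $\Lambda$ of a trajectory under $H$ relative to $\bar H$ is a product of $\nu N$ factors of the form

$$\lambda_j(x)=e^{-\Delta^\top t_j(x)}E\big[e^{\Delta^\top t_j(x)}\mid x_{-j}\big],\qquad\Delta=\bar\theta_j-\theta_j,\quad t_j=(t_{jk})_k.$$

For $q=\bar\nu N=O(m^2)$, we have $2qB\|\Delta\|_1\le1$. Convexity and (W2) then give $Ee^{2q|\Delta^\top t_j|}\le2$. In particular, the rounded conditional laws exist almost surely. The Cauchy–Schwarz and Jensen inequalities give $E\lambda_j^q\le2$.

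Given the update schedule, stationarity shows that each factor is evaluated at a row with law $p(\cdot|\theta)$. Hölder's inequality therefore yields $E[\Lambda1\{\nu\le\bar\nu\}]\le2$. So, except with probability $2e^{-n}$,

$$E_H[\Lambda1\{\nu\le\bar\nu\}\mid X]\le e^n.\tag{6}$$

Suppose that $H_tf(X)\ge e^{-L}$ and that (6) holds. Conditionally on $X$, Cauchy–Schwarz gives

$$\tfrac14e^{-2L}\le E_H[f(X_t)1\{\nu\le\bar\nu\}]^2\le e^n\,E_{\bar H}[f(X_t)1\{\nu\le\bar\nu\}].$$

*Guessing the parameters.* Run the dynamics from $X$ with the same clocks, but at each update use a uniformly random element of $\mathcal A_0$ as the local parameter. If it defines no conditional law, leave the column unchanged. This procedure does not involve $\theta$.

Given a schedule with $\nu\le\bar\nu$, all guesses are right with probability at least $|\mathcal A_0|^{-\bar\nu}$. Applying $\hat F$ to the final state thus produces an element of $\mathcal F$ with probability at least

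$$\pi=\tfrac14|\mathcal A_0|^{-\bar\nu}e^{-2L-n}=\exp(-O(\sqrt{nm}\log m)).$$

Repeat this independently $\lceil n/\pi\rceil$ times. All repetitions miss $\mathcal F$ with probability at most $e^{-n}$. Adding the exceptional probabilities for (5) and (6) proves the lemma. ∎

**Lemma B.3.** *Fix $\eta>0$ and suppose $N\beta^2\to\infty$. Let $\mathcal L$ be a fixed list of $e^{o(m)}$ graphs of degree at most $d$, and put $\varrho=\min_{F\in\mathcal L}\operatorname{dist}(F,\mathcal E)$. From $N$ clean rows, and without knowing $\varrho$, one can select a graph within distance $9d(2\varrho+\eta)$ of $\mathcal E$ with probability at least $1-e^{-cm}$.*

*Proof.* For $F,F'\in\mathcal L$, let $T_j$ consist of $0$, $j$ and the neighbors of $j$ in $F\cup F'$. Solve the score matching equations of node $j$ restricted to the coordinates $T_j$, taking zero if they are singular. Report as neighbors the other nodes whose coefficients exceed $\beta/2$ in magnitude. Let $F*F'=F'*F$ be the graph of edges reported by both endpoints.

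Say that $j$ *fails* if $T_j$ contains its true neighborhood but its report is wrong. By (A3), the restriction of $E\Gamma_j$ to $T_j$ has smallest eigenvalue at least $\kappa(1-\rho)$. When $T_j$ contains the true neighborhood, (A1), (A2) and Chebyshev's inequality show that the estimation error is $O_P(N^{-1/2})=o_P(\beta)$. Each node thus fails with probability $o(1)$.

Each column is used by at most $2d+1$ nodes. By Lemma B.1(a) and a union bound, with probability $1-e^{-cm}$ at most $\eta m$ nodes fail for each pair $F,F'$. We work on this event.

Let $F_0\in\mathcal L$ attain $\varrho$. At most $2\varrho m$ nodes have different neighborhoods in $F_0$ and $\mathcal E$. Each wrong report causes at most $3d$ wrong edges. So, for all $F\in\mathcal L$,

$$\operatorname{dist}(F_0*F,\mathcal E)\le\varrho_1:=3d(2\varrho+\eta).$$

Select the $F$ that minimizes $\max_{F'}\operatorname{dist}(F,F*F')$. At $F_0$ this criterion is at most $\varrho+\varrho_1\le2\varrho_1$. The selected graph therefore satisfies $\operatorname{dist}(F,\mathcal E)\le\operatorname{dist}(F,F*F_0)+\varrho_1\le3\varrho_1$. ∎

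### B.4 Upper bounds

We use the following overlap argument. Let $\Phi$ be a rule on $N=n-2n_c$ rows, with its auxiliary randomness fixed separately for each index set. Suppose that $\operatorname{dist}(\Phi(X_S),\mathcal E)\le b$ for every set $S$ of $N$ rows.

Choose a set $I$ of $n-n_c$ rows and a graph $\hat{\mathcal E}$ of degree at most $d$ to minimize

$$\max_{S\subset I,\,|S|=N}\operatorname{dist}(\hat{\mathcal E},\Phi(Y_S)).$$

Uncorrupted rows together with $\mathcal E$ achieve a value of at most $b$. The chosen $I$ contains $N$ uncorrupted rows, so $\operatorname{dist}(\hat{\mathcal E},\mathcal E)\le2b$. In every case, the loss is at most $d$.

*Adversarial contamination.* Fix $\eta>0$, and put $N_1=\lfloor(1-\gamma)N\rfloor$ and $R=R_0(N_1)$. Take an estimator on $N_1$ rows with risk at most $R+\eta$, and project it onto the graphs of degree at most $d$. The result $\hat F$ has risk at most $2(R+\eta)$. It is therefore within $4(R+\eta)$ of $\mathcal E$ with probability at least $1/2$.

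Define $\Phi$ by applying Lemma B.2 to the first $N_1$ rows and Lemma B.3 to the other $N-N_1\ge\gamma(1-2\varepsilon)n$ rows. The list is independent of these latter rows. Its size is $e^{o(m)}$ because $n(\log m)^2=o(m)$. On a clean sample, $\Phi$ thus has error at most $b=9d(8R+9\eta)$, except with probability $6e^{-n}$.

There are at most $2^n$ index sets $S$, and $6(2/e)^n\to0$. The overlap argument gives $R_{\rm adv}\le144dR+162d\eta+o(1)$. Since $\eta$ is arbitrary, the claim follows.

*Oblivious contamination.* Now put $N_1=\lfloor(1-\gamma)(n-n_c)\rfloor$, and define $R$ and $\hat F$ accordingly. Set aside a uniformly random set $J$ of $\lfloor\gamma n/2\rfloor$ rows. Form a list by applying $\hat F$ to all sets of $N_1$ rows outside $J$.

At least $N_1$ rows outside $J$ are uncorrupted, and their positions are independent of $X$. The distance $\varrho$ from the list to $\mathcal E$ hence satisfies $E\varrho\le2(R+\eta)$. The list has at most $2^n$ members and, given $J$, is independent of $X_J$.

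Fix $\varepsilon'\in(\varepsilon,1/2)$. With probability $1-o(1)$, at most $n_c'=\lfloor\varepsilon'|J|\rfloor$ rows in $J$ are corrupted. Since $2^ne^{-cm}\to0$, the conclusion of Lemma B.3 holds simultaneously for all sets of $|J|-2n_c'$ rows of $X_J$. The overlap argument within $J$ gives risk at most $18d(2E\varrho+\eta)+o(1)$, which proves the claim. ∎

## C Proof of Corollary 3.2

The class satisfies the hypotheses of Theorem 3.1. It remains to show that its clean threshold is $N\beta^2=2\log m$. This is known from database alignment (Dai et al., 2019), and we recall the argument.

Suppose $\liminf N\beta^2/\log m>2$. Report a pair when the inner product of its columns exceeds $\lambda N$, where $\lambda=(1-\zeta)\beta$ and $\zeta>0$ is small. By Chebyshev's inequality, a true edge is missed with probability $o(1)$. By Chernoff's bound, an independent pair is reported with probability at most $e^{-\lambda^2N}(1-\lambda^2)^{-N/2}=o(1/m)$. Hence $R_0(N)\to0$.

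Conversely, draw the matching uniformly. Its entropy is $(1+o(1))(m/2)\log m$. Its mutual information with the sample is at most the average divergence from $N(0,I)^{\otimes N}$, which is $-(mN/4)\log(1-\beta^2)$. If an estimator makes $\mu=o(m)$ errors in expectation, the conditional entropy of the matching is at most $\mu\log(em^2/\mu)=o(m\log m)$. Vanishing risk along any subsequence therefore requires $N\beta^2\ge(2-o(1))\log m$. ∎

## D Proof of Theorem 4.2

Let $G$ be a set of exactly $n-n_c$ uncorrupted indices, and write $1_G$ for $1\{i\in G\}$. Round the entries of $\theta_j$ away from zero to multiples of $r$. The result $\theta^\circ_j$ lies in $\mathcal A$ and has the same support as $\theta_j$. Put

$$\xi_j^{(i)}=\tilde\psi_j(x^{(i)};\theta_j),\qquad e_j=\|\hat\theta_j-\theta_j\|_1,\qquad\|u\|_*^2=\|u\|_2^2+r\|u\|_1^2.$$

**Lemma D.1.** *There is $C_0=C_0(d,B)$ such that, for $r\le c$, the following hold with probability at least $1-\delta/2$.*

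*(a) For all indices, $|\langle\xi^{(i)}_{jk}\rangle|\le C_0r$ and $|\langle\xi^{(i)}_{jk}\xi^{(i)}_{lk'}\rangle|\le C_0(r+\chi)$. Here $\chi$ indicates that $j=l$, or $\{j,l\}\in\mathcal E$, or $(k,k')=(l,j)$. The same bounds hold with $\theta^\circ$ in place of $\theta$.*

*(b) On the clean sample, each entry $\phi$ of each $\Gamma_j$ and its clipped version $\tilde\phi$ satisfy $\langle\tilde\phi^2\rangle\le2B^2$, $|\langle\tilde\phi\rangle-E\phi|\le C_0r$ and $\langle1\{\phi\ne\tilde\phi\}\rangle\le C_0r^2$.*

*Proof.* By (A2), each entry $\phi$ of $\Gamma_j$ or $g_j$ satisfies $\|\phi-\tilde\phi\|_{L^{4/3}}\le B^3r$ and $P(\phi\ne\tilde\phi)\le B^4r^2$. By Hölder's inequality, clipping changes the first and second moments in question by at most $Cr$. The unclipped scores have mean zero, have bounded second moments, and satisfy (1).

The clipped variables and their pairwise products are bounded by $C/r$ and have variance at most $C$. There are $O(m^4)$ of them. Bernstein's inequality and a union bound give deviations of at most $C(r+r^2/r)=O(r)$. For the indicators, the same argument gives $O(r^2)$.

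Finally, replacing $\theta_j$ by $\theta^\circ_j$ changes each score by at most $\sqrt2Bdr$ in empirical $L^2$ norm. ∎

**Feasibility.** Let $z_\star=1$ and $z_{(j,a)}=1\{a=\theta_j^\circ\}$. Let $L_i^\circ$ be defined like $L_i$, but from the clean row $x^{(i)}$. Then $M=zz^\top$, $M^{(i)}=1_GM$ and $Q=\langle L_i^\circ ML_i^{\circ\top}\rangle$ satisfy (S1)–(S3). They satisfy (S4) by Lemma D.1(a).

**Curvature.** Put $\sigma=1-2\varepsilon-\rho$ and $v_{ja}=(a-\theta_j)/\|a-\theta_j\|_1$, with $v_{ja}=0$ if $a=\theta_j$. We have $|\mathcal A|\le(Cm/r)^d$. By (A3) and Hoeffding's inequality, the following holds with probability at least $1-m|\mathcal A|e^{-n\sigma^2/2}\ge1-\delta/2$. For every nonzero $v_{ja}$, at most a fraction $\rho+\sigma/2$ of the clean rows has $v_{ja}^\top\Gamma_jv_{ja}<\kappa$.

This nonnegative quadratic form involves at most $4d^2$ entries. Clipping affects a fraction $Cr^2$ of the rows, and on those rows the clipped form is at least $-r^{-1/2}$. So, for all weights $\omega_i\in[0,1]$ with $\langle\omega_i\rangle\ge1-2\varepsilon$,

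$$\langle\omega_i\,v_{ja}^\top\tilde\Gamma_j(x^{(i)})v_{ja}\rangle\ge\kappa(\sigma/2-Cr^2)-Cr^{3/2}\ge\kappa\sigma/4.\tag{7}$$

**Counting correlated pairs.** Fix a feasible point and $u\in[0,\infty)^m$. By (S1), $\mu_j(a)=M_{(j,a),\star}$ is a probability distribution, and the $(j,l)$ block of $M$ is a coupling of $\mu_j$ and $\mu_l$.

Let $S_{ja}$ be the union of the supports of $a$ and $\theta_j$. Put $\pi_{jl}=\mu_j\{a:l\in S_{ja}\}$, so that $\sum_l\pi_{jl}\le2d$. Let $\chi^*$ indicate that $j=l$, or that both $l\in S_{ja}$ and $j\in S_{lb}$. Since $2u_ju_l\min(\pi_{jl},\pi_{lj})\le u_j^2\pi_{jl}+u_l^2\pi_{lj}$,

$$\sum_{j,l,a,b}u_ju_lM_{(j,a),(l,b)}(r+\chi^*)\le(1+2d)\|u\|_*^2.\tag{8}$$

Whenever $(v_{ja})_k(v_{lb})_{k'}\ne0$, the indicators $\chi$ in (S4) and in Lemma D.1 are both at most $\chi^*$.

**Testing the constraints.** Define $q\in\mathbb R^{\mathcal J}$ by $q_\star=0$ and $q_{(j,a,k)}=u_j(v_{ja})_k$. By (S4) and (8),

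$$|(Qq)_\star|\le C_0r\|u\|_1,\qquad q^\top Qq\le C\|u\|_*^2.$$

Let $Q'=\langle1_GL_iM^{(i)}L_i^\top\rangle$. By (S2) and (S3), $0\preceq Q-Q'\preceq Q$ and $(Q-Q')_{\star\star}\le2\varepsilon$. Cauchy–Schwarz for the form $Q-Q'$ gives

$$(Q'q)_\star\le C_0r\|u\|_1+C\sqrt\varepsilon\|u\|_*.\tag{9}$$

On $G$, we have $\tilde\psi_j(y^{(i)};a)=\xi_j^{(i)}+\tilde\Gamma_j(x^{(i)})(a-\theta_j)$. Define $z_i\in\mathbb R^{\mathcal I}$ by $(z_i)_\star=0$ and $(z_i)_{(j,a)}=u_jv_{ja}^\top\xi_j^{(i)}$. For each $(j,a)$ with $\mu_j(a)>0$, apply (7) with $\omega_i=1_GM^{(i)}_{(j,a),\star}/\mu_j(a)$. This yields

$$(Q'q)_\star\ge\langle1_G(M^{(i)}z_i)_\star\rangle+\frac{\kappa\sigma}4\sum_{j,a}u_j\mu_j(a)\|a-\theta_j\|_1.\tag{10}$$

By convexity, the last sum is at least $u^\top e$.

To bound the first term, note that Lemma D.1(a) and (8) give

$$|\langle(Mz_i)_\star\rangle|\le C_0r\|u\|_1,\qquad\langle z_i^\top Mz_i\rangle\le C\|u\|_*^2.$$

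The matrices $D_i=M-1_GM^{(i)}$ satisfy $0\preceq D_i\preceq M$ and $\langle(D_i)_{\star\star}\rangle\le2\varepsilon$. By Cauchy–Schwarz, $|\langle(D_iz_i)_\star\rangle|\le C\sqrt\varepsilon\|u\|_*$. Combining these bounds with (9) and (10), we obtain

$$u^\top e\le C(r+\sqrt{\varepsilon r})\|u\|_1+C\sqrt\varepsilon\|u\|_2\qquad\text{for all }u\ge0.\tag{11}$$

Taking $u_j=(e_j-C(r+\sqrt{\varepsilon r}))_+$ gives $\|u\|_2^2\le C\sqrt\varepsilon\|u\|_2$, which proves (2). ∎

## E Proof of Theorem 4.3

We keep the notation of Appendix D and work on the event of Lemma D.1. Let $P\in\mathcal K$ have the associated matrix $U$. Positive semidefiniteness gives $2U_{jl}\le U_{jj}+U_{ll}$ and $\sum_{j\ne l}|P_{(j,l),(l,j)}|\le\operatorname{tr}P\le\operatorname{tr}U$. Lemma D.1(a) therefore implies

$$\langle\xi^{(i)\top}P\xi^{(i)}\rangle\le C.\tag{12}$$

We show by induction that every update removes at least as much weight from $G^c$ as from $G$. Assume this for all earlier updates. Then $\omega_i=1-w_i1_G$ has $\langle\omega_i\rangle\le2\varepsilon$.

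If step 1 applies, the rows in $G$ contribute at most $2B^2$ to $\langle w_i\tau_i\rangle>4B^2$, as required. Suppose that it does not apply.

**Error of the fit.** By Cauchy–Schwarz, the entries of $\hat\Gamma_j$ are at most $2B$ in magnitude and lie within $C(r+\sqrt\varepsilon)$ of those of $E\Gamma_j$. For small $c$, every $v$ as in (A3) thus satisfies

$$\|\hat\Gamma_jv\|_\infty\ge\tfrac12\kappa(1-\rho)\|v\|_1.\tag{13}$$

Put $\lambda_j=\|\hat\Gamma_j\theta_j-\hat g_j\|_\infty\le(B+1)r^{-1/2}$. Some value $\lambda$ in step 2 lies in $[\lambda_j,2\lambda_j+r]$. Its minimizer $a$ has $\|a_{\rm off}\|_1\le\|(\theta_j)_{\rm off}\|_1$. Hence at least half of the $\ell_1$ mass of $(a-\theta_j)_{\rm off}$ lies on the neighbors of $j$, and (13) applies. It gives $\|a-\theta_j\|_1\le C\lambda$.

Keeping the $d$ largest entries at most doubles this error, so this candidate has residual at most $C\lambda$. The selected candidate is $d$-sparse and has no larger residual. Applying (13) again gives $e_j\le C(\lambda_j+r)$.

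**Bounding the residuals.** For nonzero $u\ge0$, choose $v_j$ with $\|v_j\|_1=u_j$ and $v_j^\top(\hat\Gamma_j\theta_j-\hat g_j)=u_j\lambda_j$. The stacked vector $v$ satisfies $vv^\top/\|u\|_*^2\in\mathcal K$. Moreover,

$$\sum_ju_j\lambda_j=\langle v^\top\xi^{(i)}\rangle-\langle\omega_iv^\top\xi^{(i)}\rangle+\langle1_{G^c}w_iv^\top s_i\rangle-\sum_jv_j^\top\langle1_{G^c}w_i\tilde\Gamma_j(y^{(i)})\rangle(\hat\theta_j-\theta_j).$$

By Lemma D.1, (12) and Cauchy–Schwarz, the four terms are bounded in magnitude by

$$C_0r\|u\|_1,\qquad C\sqrt\varepsilon\|u\|_*,\qquad\sqrt{\varepsilon V}\|u\|_*,\qquad2B\sqrt\varepsilon\,u^\top e.$$

For small $\varepsilon$, the last term can be absorbed into $u^\top e$. With $b_1=C\sqrt{\varepsilon(1+V)}$ and $b_2=Cr+b_1\sqrt r$, we get $u^\top e\le b_1\|u\|_2+b_2\|u\|_1$. As after (11), this implies

$$\sum_j(e_j-b_2)_+^2\le b_1^2.\tag{14}$$

If $V\le C_1$, the procedure stops, and (14) gives (2).

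**The update is safe.** The matrix $U$ is positive semidefinite with nonnegative entries, so (14) gives $e^\top Ue\le2b_1^2+2b_2^2/r$. By (12) and Lemma D.1(b),

$$\langle1_Gw_is_i^\top Ps_i\rangle\le C+4B^2e^\top Ue\le C_2(1+\varepsilon V),$$

where $C_2$ does not depend on $C_1$. Take $C_1=4C_2$ and $\varepsilon\le1/(4C_2)$. If $V>C_1$, the rows in $G$ then contribute at most $V/2$, which completes the induction.

Each update sets a positive weight to zero, so there are at most $n$ updates. ∎

## F Proof of Theorem 5.1

Use the Hermite basis that is orthonormal under $P_0$. Its elements $H_{\alpha,\alpha'}$ are indexed by two sequences of $m/2$ vectors in $\mathbb N_0^n$, with one vector for each column. By Cauchy–Schwarz, it suffices to show that

$$\sum_{\deg H_{\alpha,\alpha'}\le2D}(E_1H_{\alpha,\alpha'})^2\le\exp(8nD^2\beta^4/\varepsilon^2),\tag{15}$$

since the constant polynomial contributes one to this sum.

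For standard Gaussians with correlation $b$, the normalized Hermite polynomials of degrees $k$ and $k'$ have inner product $b^k1\{k=k'\}$. Write $a=\sum_j\alpha_j$, and let $\pi$ be the uniform permutation that defines the matching. Then

$$E_1H_{\alpha,\alpha'}=P\big(\alpha'_{\pi(j)}=\alpha_j\text{ for all }j\big)\prod_{i=1}^nEb_i^{a_i}.$$

This vanishes unless $\alpha$ and $\alpha'$ are orderings of the same multiset, in which case the degree is $2\|a\|_1$. If that multiset has $K$ orderings, there are $K^2$ such pairs, and the probability equals $1/K$ for each. Every multiset therefore contributes exactly $\prod_i(Eb_i^{a_i})^2$.

A multiset with sum $a$ is determined by a partition of $\|a\|_1\le D$ labeled items. There are thus at most $D^{\|a\|_1}$ such multisets. The left side of (15) is hence at most

$$\Big(\sum_{k\ge0}D^k(Eb_1^k)^2\Big)^n.$$

We have $Eb_1=0$, $Eb_1^2\le2\beta^2/\varepsilon$ and $b_1^2\le4\beta^2/\varepsilon^2\le1/(2D)$. The inner sum is therefore at most

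$$1+D^2\frac{4\beta^4}{\varepsilon^2}\sum_{k\ge0}2^{-k}=1+\frac{8D^2\beta^4}{\varepsilon^2},$$

which proves (15). ∎
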